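# Closed-Loop Value Regret for Reward-Free Test-Time Adaptation in Piecewise-Stationary CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed controller can be adapted without rewards by refitting its next-step predictor and planning again. The existing guarantee for piecewise-stationary constrained Markov decision processes (CMDPs) requires that the data not respond to the adapted policy. We remove this requirement. Our learner outputs only a predictor. A planner acts optimally for that predictor, under rewards and constraints that the learner never sees and that may change in every episode. With at most $R$ switches in $T$ episodes, *ProbeCMDP* has value regret and cumulative violation $\widetilde O(\sqrt{(R+1)T})$. The regret rate is optimal in $R$ and $T$ up to logarithms, and no change detector is needed. The constant is polynomial for any fixed number $m$ of constraints, and independent of $m$ when the adapter radius is small. Two lower bounds explain the result. At large radius, exponential dependence on $m$ is unavoidable for the concave tasks we cover. Even at small radius, a learner that outputs only members of the true model class can be forced to have regret $\Omega(T^{1-1/m})$. With three or more constraints, a task-blind learner must therefore sometimes issue predictions that it knows to be false.

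## 1 Introduction

A capacity planner, a trading system or a robot can be kept current by refitting its model of what happens next. The appeal is modularity, since one predictor can serve controllers with different goals and limits. The danger is feedback. If the model wrongly rates an action as poor, the controller avoids it and no data contradict the model. The prediction loss then stays at its minimum while value is lost in every episode (Borkar & Varaiya, 1979). Can an update that knows nothing about the task escape this trap?

There are three standard remedies. Optimistic methods bias the model toward high reward, which requires knowing the reward. Reward-free exploration takes control of the actions. Posterior sampling randomizes the model, but its guarantees under constraints are averages over a prior. Constraints are a real obstacle to randomization: an action may look useful only when its predicted effects balance in $m$ coordinates at once, and a random guess rarely achieves this.

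The AdaptiveCMDP paper (Anonymous, 2026) studies reward-free adaptation of a bounded adapter when there is no feedback. For a target stream that is independent of the adapter, it bounds value regret by a multiple of
$$T^{3/4}(R+1+TP_{\rm FA})^{1/4}+RD_d,$$
where $P_{\rm FA}$ and $D_d$ are a detector's false-alarm rate and delay. Responsive streams and cumulative violation lie outside its guarantee.

We treat the closed loop and obtain three results.

1. One task-blind update gives $\widetilde O(\sqrt{(R+1)T})$ regret to every planner with a concave Lipschitz objective. This covers CMDP value and cumulative violation.
2. The adapter radius controls the price of constraints. Below a threshold the bound does not depend on their number. Well above it, every learner pays exponentially on some concave task.
3. Updates that stay inside the model class cannot reach the square-root rate once $m\ge3$. This includes projected gradient descent, maximum likelihood and posterior sampling.

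The main new tool is Proposition 2. It gives a short list of false models, chosen without reference to the task. One of them makes the planner explore whenever exploration is worthwhile. The paper is theoretical, and complete proofs are in the appendix.

## 2 Related work

**Adaptive control and randomized models.** The failure of certainty equivalence goes back to Borkar & Varaiya (1979), and Slivkins et al. (2025) characterize it for greedy learning in structured bandits. Kumar & Becker (1982) repair it with a cost-biased likelihood. Doshi & Shreve (1980) randomize among nearly most likely parameters and obtain asymptotic results. Worst-case analyses of randomized exploration let the planner choose among samples (Agrawal & Jia, 2017) or perturb rewards (Russo, 2019). Provodin et al. (2024) give Bayesian regret bounds for posterior sampling in CMDPs.

**Constrained and non-stationary RL.** Square-root regret is known for stationary CMDPs and concave objectives (Efroni et al., 2020; Brantley et al., 2020), and for unconstrained switching problems (Wei & Luo, 2021; Gerogiannis et al., 2026). Ding & Lavaei (2023) and Wei et al. (2023) treat drifting CMDPs. All these learners use the task and choose the policy. Reward-free exploration (Jin et al., 2020) ignores the task but also chooses the policy.

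**Test-time adaptation and task-blind prediction.** Closed-loop adaptation by self-supervision is used in practice (Hansen et al., 2021; Wang et al., 2026; Zhang et al., 2026). Kleinberg et al. (2023) give forecasts that serve every downstream agent when outcomes do not depend on the agent. We know of no earlier worst-case square-root bound for a task-blind predictor in closed loop with a constrained planner.

Table 1: Closest results.

| | Closed loop | Task-blind update | Switches | Guarantee |
|---|---|---|---|---|
| AdaptiveCMDP | no | yes | yes | $T^{3/4}$, plus delay |
| Optimistic CMDP methods | yes | no | no | $\sqrt T$ |
| Posterior sampling for CMDPs | yes | sampling step only | no | $\sqrt T$, Bayesian |
| **ProbeCMDP** | yes | yes | yes | $\sqrt{(R+1)T}$, worst case |

**Borrowed tools.** We use likelihood confidence sets (Liu et al., 2022), a ratio form of the eluder dimension (Russo & Van Roy, 2013; Agarwal et al., 2023), and the window rule of Lepski (1991). The schedule combines dyadic blocks (Daniely et al., 2015) with multi-scale probing (Auer et al., 2019). Sending unexplained probability to one destination comes from R-max (Brafman & Tennenholtz, 2002). Lemma 9 adapts an argument of Ross (1989).

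## 3 Setting and closed-loop framework

States and actions are finite, and $z=(s,a)$ denotes a pair. We write $\Delta_K$ for the probability simplex, $e_k$ for its vertices, and $\|\cdot\|$ for total variation distance. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

**(A1) Next-step heads.** There are $K\ge2$ outcomes, with fixed laws $\psi_1,\dots,\psi_K$ over states. A *head* $\theta$ assigns a vector $\theta(z)\in\Delta_K$ to each pair. A transition draws $k\sim\theta(z)$ and then a state from $\psi_k$.

Let $d^\pi_\theta$ be the normalized discounted occupancy of a stationary policy $\pi$ with start law $\mu$. Write $d\theta=\sum_zd(z)\theta(z)$. The set $\mathcal D(\theta)$ of occupancies consists exactly of the probability vectors satisfying
$$\sum_ad(\cdot,a)=(1-\gamma)\mu+\gamma\sum_k(d\theta)_k\,\psi_k. \tag{1}$$
Moreover, $d_\theta^\pi$ is the only solution of the form $d(s,a)=d(s)\pi(a|s)$ (Altman, 1999).

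**(A2) Regimes.** The true head $\theta_t$ of episode $t$ lies in a known compact class $\Theta$ and changes at most $R$ times.

**(A3) Tasks.** A task is a start law and a concave utility $U$ on occupancies, with $|U(d)-U(d')|\le\|d-d'\|$. It has *order $m$*, meaning that
$$U(d)=\langle r,d\rangle+f(\langle c_1,d\rangle,\dots,\langle c_m,d\rangle)$$
for some $r,c_1,\dots,c_m$ and $f$. Put $V(\theta)=\max_{\mathcal D(\theta)}U$.

**(A4) Protocol.** Knowing the past, the environment chooses $\theta_t$, a task $(\mu_t,U_t)$ and a tie-breaking rule. Without seeing them, the learner draws a head $Q_t$. The planner runs a policy $\pi_t$ that maximizes $U_t(d^\pi_{Q_t})$. The episode follows $\theta_t$ and stops with probability $1-\gamma$ after each step. Our learner uses only its last pair and outcome, $z_t\sim d_{\theta_t}^{\pi_t}$ and $y_t\sim\theta_t(z_t)$.

The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V_t(\theta_t)-U_t(d^{\pi_t}_{\theta_t})\big],$$
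and each term lies in $[0,1]$.

**Size of the adapter class.** The *radius* is the probability mass that the adapter can move:
$$B=\max_z\Big(1-\sum_k\min_{\theta\in\Theta}\theta_k(z)\Big).$$
If the adapter shifts each logit of a frozen head by at most $b$, then $B\le2b$.

Let $N_{[\,]}$ be the least number of maps $u:z\mapsto\mathbb R_+^K$, with $\sum_ku_k(z)\le1+T^{-2}$, such that every $\theta\in\Theta$ lies entrywise below one of them. Let $E_\Theta\ge1$ be an upper bound, over all $z_1,\dots,z_T$, on
$$\sum_{t=1}^T\sup_{\theta,\theta'\in\Theta}\frac{\|\theta(z_t)-\theta'(z_t)\|^2}{1+\sum_{s<t}\|\theta(z_s)-\theta'(z_s)\|^2}.$$
For the class of all MDPs with $S$ states and $A$ actions, we have $K=S$, $B=1$ and $\log N_{[\,]}\le S^2A\log(1+ST^2)$, and we may take $E_\Theta=SA(1+\log T)$.

Set
$$L=1+\lfloor\log_2T\rfloor,\qquad \Lambda=1+\log(2N_{[\,]}T^3),\qquad \Gamma=6K^2\Lambda E_\Theta,\qquad \eta=\min\Big\{1,\frac1{2KHB}\Big\}.$$
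If $\eta=1$, let $\mathcal Q=\{e_1\}$. Otherwise let $\mathcal Q$ contain the points of $\Delta_K$ with at most $m+1$ nonzero entries, all multiples of $1/M$, where $M=\lceil(m+1)/\eta\rceil$. Put $N=K|\mathcal Q|$.

**ProbeCMDP.** Episode $t$ has three steps.

*Fit.* For an interval $I$, let $\ell_I(\theta)=-\sum_{s\in I}\log\theta_{y_s}(z_s)$ and
$$\mathcal C_I=\{\theta\in\Theta:\ell_I(\theta)\le\min\nolimits_\Theta\ell_I+\Lambda\}.$$
Take the smallest $a$ for which $\bigcap_{a\le a'\le t}\mathcal C_{[a',t)}$ is nonempty, and choose $\bar\theta_t$ in this intersection.

*Measure.* For each $a\le t$, let $\underline\theta_{a,t}$ be the entrywise minimum of the heads $\theta\in\Theta$ satisfying
$$\sum_{s=a}^{t-1}\|\theta(z_s)-\bar\theta_t(z_s)\|^2\le5\Lambda. \tag{2}$$
The *unexplained mass* is $h_{a,t}(z)=1-\sum_k\underline\theta_{a,t,k}(z)$, which lies in $[0,B]$.

*Probe.* Given $(\underline\theta,h)$ and a level $\delta$, there are $N$ probes, indexed by $q\in\mathcal Q$ and $k\le K$:
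$$Q_{q,k}(z)=(1-\delta)\Big[\underline\theta(z)+h(z)\big((1-\eta)q+\eta e_k\big)\Big]+\delta\,\frac{\mathbf 1-e_k}{K-1}. \tag{3}$$
A probe tilts the unexplained mass toward outcome $k$. It also makes every row, however well known, leak toward the other outcomes.

Let
$$\epsilon=11KL\sqrt{N\Gamma(R+1)/T},\qquad p_\delta=\frac{\epsilon}{4L\delta},\qquad W_\delta=\frac{\Gamma}{p_\delta\delta^2}.$$
The *levels* are the powers of two in $[\epsilon,\frac12]$. For $W\in\{1,2,4,\dots,2^{L-1}\}$, the *$W$-blocks* are the sets $\{iW+1,\dots,(i+1)W\}$.

Each pair $(\delta,W)$ with $W\ge W_\delta$ is selected with probability $p_\delta$. These probabilities sum to at most $\frac12$. If $(\delta,W)$ is selected, let $a$ be the start of the current $W$-block and issue a uniformly random probe built from $(\underline\theta_{a,t},h_{a,t})$. If no pair is selected, issue $\bar\theta_t$.

## 4 Main results

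**Theorem 1 (Closed-loop regret).** *Under (A1)–(A4), ProbeCMDP satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{(R+1)T},\qquad C=1200\,H^2K^2L^2\sqrt{N\Lambda E_\Theta}.$$

*(a) If $B\le1/(2KH)$, then $N=K$, and the bound holds for concave tasks of every order.*

*(b) Otherwise $N\le K^2(22K^2HB)^m$. The choice $m=K-1$ covers concave tasks of every order.*

The numbers of states and actions enter only through $K$, $\Lambda$ and $E_\Theta$. There is no assumption on coverage, on the spacing or size of switches, or on convexity of $\Theta$. The theorem rests on the following deterministic fact.

**Proposition 2 (Some probe forces exploration).** *Let $\underline\theta(z)\in\mathbb R_+^K$ have mass $1-h(z)$, with $0\le h\le B$. Let $\theta,\bar\theta\ge\underline\theta$ be heads, and let $0<\delta\le\frac12$. Suppose that a task covered by Theorem 1 has*
$$V(\theta)-V(\bar\theta)>10H^2\delta.$$
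*Then there is a probe (3) such that every policy $\pi$ optimal for it satisfies $\langle h,d_\theta^\pi\rangle\ge\delta/(4K)$.*

Now consider a CMDP with rewards and costs in $[-1,1]$ and constraints $\langle c_j,d\rangle\le0$ for $j\le m$. Suppose that in the true regime some policy satisfies all constraints with margin $\zeta\in(0,1]$. Let $v(d)=\max_j[\langle c_j,d\rangle]_+$, and let the planner maximize the exact penalty
$$J(d)=\langle r,d\rangle-4v(d)/\zeta.$$
This planner solves the constrained problem whenever the issued model has margin above $\zeta/2$, and it remains defined otherwise.

**Corollary 3 (Value and cumulative violation).** *Let $V_t^{\rm c}$ be the best feasible value in episode $t$, and let $d_t=d_{\theta_t}^{\pi_t}$. Then*
$$\mathbb E\sum_t\big[V_t^{\rm c}-\langle r_t,d_t\rangle\big]_+\le\frac{10C}{\zeta}\sqrt{(R+1)T},\qquad \mathbb E\sum_tv_t(d_t)\le5C\sqrt{(R+1)T}.$$

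Neither sum allows cancellation between episodes.

**Theorem 4 (Lower bounds).** *Let $m\ge1$ and $0<B\le\frac12$. In both parts the head and the task are fixed over time, and the learner may observe whole trajectories. The class has radius $B$, with $E_\Theta=1+\log T$ and $\log N_{[\,]}\le K\log(1+KT^2)$.*

*(a) (Large radius.) Let $K=m+2$ and $1\le T\le\frac12\big(HB/(20K)\big)^m$. There is a class on which every learner has $\mathbb E[\mathrm{Reg}(T)]\ge T/H^2$ for some head and some task of order $m$.*

*(b) (In-class updates.) Let $K=m+1$ and $H=2$. There is a class on which every learner with $Q_t\in\Theta$ for all $t$ has expected value regret at least*
$$\frac{B}{64m}\,T^{1-1/m}$$
*for some CMDP with $m$ constraints and margin $\frac12$. This holds even if the learner observes the rewards and costs that it incurs.*

Part (a) shows that the factor $(HB)^{m/2}$ in Theorem 1(b) is necessary, up to $K^{O(m)}$, a fixed power of $H$, and logarithms. In part (b), take $m=\lceil\log_2T\rceil$ and $B=1/(4K)$. Every in-class learner then has regret $\Omega(T/\log^2T)$, while ProbeCMDP has regret $\sqrt T\,\mathrm{polylog}\,T$.

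**Corollary 5 (Detection delay costs nothing).** *Suppose that the number $R$ of switches is unknown, but a detector fires after each switch and before the next one. Suppose its expected number of other firings is at most $TP_{\rm FA}$. Then a doubling version of ProbeCMDP has*
$$\mathbb E[\mathrm{Reg}(T)]\le5C\sqrt{T(R+1+TP_{\rm FA})}.$$

**Remark 6 (Optimality in $R$ and $T$).** A start state with two actions and two absorbing outcomes is a two-armed Bernoulli bandit. Its minimax regret over $n$ episodes is $\Omega(\sqrt n)$ (Auer et al., 2002). For $T\ge R+1$, concatenating $R+1$ independent instances gives $\Omega(\sqrt{(R+1)T})$. This holds even for a learner that knows the task and the switch times and chooses its own actions.

## 5 Proof sketches

**Proposition 2.** Equation (1) depends on a head only through $d\theta$. All unexplained mass can therefore be sent to one common distribution without losing the true optimum. For fixed $q$, the probes have the form $A+c(h-w_0)e_k$, so they share the same feasible set on the hyperplane $\langle h,d\rangle=w_0$. Suppose each had an optimum below that hyperplane. Mixing these optima with a better point above it would give a point that is feasible for all of them and better than one of them. This is a contradiction. The leak in (3) places the hyperplane at a positive height.

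**Theorem 1.** Within a regime, the squares of the unexplained masses encountered have a bounded sum. By Proposition 2, a gap of order $\delta$ can therefore persist for about $1/(\epsilon\delta)$ episodes, at a cost of order $1/\epsilon$. Probing costs order $\epsilon$ per episode. Balancing $(R+1)/\epsilon$ against $\epsilon T$ gives the rate.

**Theorem 4.** The planner tries the one informative action only if the issued model nearly matches a hidden point in $m$ dimensions. Until then the learner observes nothing about that point.

## 6 Discussion

Reward-free adaptation can work in closed loop, but fitting the data is not enough. The predictor is the learner's only means of causing exploration, and under several constraints it must sometimes be altered where it is already correct. The adapter radius also acquires a statistical role. A small radius keeps the flow invented by a probe below the flow that the probe induces, so the planner has to explore in the real system.

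**Limitations.** We assume realizability, an exact planner, and a next state that depends on the pair only through the outcome. For general $\Theta$ the confidence sets need not be efficiently computable, and the constants are not optimized. Probes can violate constraints in individual episodes. Tuning needs either a bound on $R$ or the detector's firing count. Theorem 4(a) uses random decoders $\psi_k$ and a max–min utility. Whether exponential dependence on $m$ is necessary for tabular CMDPs remains open.

# Appendix

## A Supporting lemmas

**Lemma 7 (Simulation).** *For all heads $\theta,\theta'$ and every policy $\pi$,*
$$\|d^\pi_\theta-d^\pi_{\theta'}\|\le H\sum_zd_\theta^\pi(z)\,\|\theta(z)-\theta'(z)\|.$$

*Proof.* Let $P,P'$ be the induced transition matrices on pairs, and let $d,d'$ be the occupancies. Then $d-d'=\gamma d(P-P')+\gamma(d-d')P'$. Take norms and use that stochastic matrices contract total variation. ∎

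We also use two elementary bounds. If two heads both dominate $\underline\theta$, their distance at $z$ is at most $h(z)$. If $\theta\ge\underline\theta$ and $Q$ is a level-$\delta$ probe, or a mixture of such probes, then both dominate $(1-\delta)\underline\theta$. Hence
$$\|Q(z)-\theta(z)\|\le\delta+h(z). \tag{4}$$

Let $\tau(t)$ be the first episode of the regime containing $t$. Call $t$ *valid* if $\theta_t\ge\underline\theta_{a,t}$ for all $a\in[\tau(t),t]$. Note that $\bar\theta_t\ge\underline\theta_{a,t}$ always holds.

**Lemma 8 (Fit and unexplained mass).** *With probability at least $1-1/T$, all episodes are valid. Moreover, on every sample path and for every $a$,*
$$\sum_{t=a}^Th_{a,t}(z_t)^2\le\Gamma. \tag{5}$$

*Proof.* For a nonnegative map $u$, put $\rho_t(u)=\sum_k\sqrt{u_k(z_t)\theta_{t,k}(z_t)}$. Fix one of the $N_{[\,]}$ brackets $u$ and an interval $I$, and consider
$$\prod_{t\in I}\frac{u_{y_t}(z_t)}{\theta_{t,y_t}(z_t)}\qquad\text{and}\qquad\prod_{t\in I}\sqrt{\frac{u_{y_t}(z_t)}{\theta_{t,y_t}(z_t)}}\;e^{1-\rho_t(u)}.$$
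The first product has expectation at most $(1+T^{-2})^T\le e$. The second has expectation at most $1$, because $\rho e^{1-\rho}\le1$. By Markov's inequality and a union bound, all such products are at most $e^\Lambda$ with probability at least $1-1/T$. We work on this event.

Suppose the true head equals $\theta^\star$ throughout $I$. The first product gives $\ell_I(\theta^\star)\le\ell_I(\theta)+\Lambda$ for every $\theta\in\Theta$. Hence $\theta^\star\in\mathcal C_I$.

Now let $\theta\in\mathcal C_I$ lie below the bracket $u$. The second product gives
$$\sum_{t\in I}(1-\rho_t(u))\le\Lambda+\tfrac12\big(\ell_I(\theta)-\ell_I(\theta^\star)\big)\le\tfrac32\Lambda.$$
Since $\sqrt{u_k}\le\sqrt{\theta_k}+\sqrt{u_k-\theta_k}$, Cauchy–Schwarz gives $\rho_t(u)\le\rho_t(\theta)+1/T$. Also $\|\theta(z_t)-\theta^\star(z_t)\|^2\le2(1-\rho_t(\theta))$. Therefore
$$\sum_{t\in I}\|\theta(z_t)-\theta^\star(z_t)\|^2\le3\Lambda+2\le5\Lambda.$$

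In the fitting step, the intersection for $a=\tau(t)$ contains $\theta_t$. So $\bar\theta_t\in\mathcal C_{[\tau(t),t)}$. By the last display, $\theta_t$ satisfies (2) for every $a\ge\tau(t)$. Thus $t$ is valid.

For (5), write $h_{a,t}(z)=\sum_k\big(\bar\theta_{t,k}(z)-\underline\theta_{a,t,k}(z)\big)$. This is at most $K\max_\theta\|\theta(z)-\bar\theta_t(z)\|$, where the maximum is over heads satisfying (2). Hence $h_{a,t}(z_t)^2$ is at most $K^2(1+5\Lambda)$ times the corresponding ratio in the definition of $E_\Theta$, taken for the sequence $z_a,z_{a+1},\dots$. Summing over $t$ proves (5). ∎

For $q\in\Delta_K$, let $\theta^q$ be the head $\theta^q(z)=\underline\theta(z)+h(z)q$. Write $w(d)=\langle h,d\rangle$.

**Lemma 9 (One destination suffices).** *In the setting of Proposition 2, there are $q\in\mathcal Q$ and $\alpha\in\Delta_K$ such that $q^\star=(1-\eta)q+\eta\alpha$ satisfies $V(\theta^{q^\star})\ge V(\theta)$.*

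*Proof.* Let $d^\star=d^{\pi^\star}_\theta$ be optimal for $\theta$. The vector $d^\star(\theta-\underline\theta)$ is nonnegative with mass $w(d^\star)$. So it equals $w(d^\star)q^0$ for some $q^0\in\Delta_K$. By (1), $d^\star$ is also the occupancy of $\pi^\star$ under $\theta^{q^0}$. If $\eta=1$, take $\alpha=q^0$ and we are done. Assume from now on that $\eta<1$.

We first find $q^\star$ with at most $m+1$ nonzero entries and $V(\theta^{q^\star})\ge V(\theta)$. If $m\ge K-1$, take $q^\star=q^0$.

Otherwise let $d^k$ be the occupancy of $\pi^\star$ under $\theta^{e_k}$. If some $w(d^k)=0$, then $d^k$ satisfies (1) for $\theta^{q^0}$. In that case $d^k=d^\star$, and $q^\star=e_k$ works.

Suppose all $w(d^k)>0$. For $\beta\in\Delta_K$, averaging (1) shows that $d^\beta=\sum_k\beta_kd^k$ is the occupancy of $\pi^\star$ under $\theta^{q(\beta)}$, where $q(\beta)_k\propto\beta_kw(d^k)$. Some $\beta$ has $q(\beta)=q^0$, and hence $d^\beta=d^\star$.

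Now maximize $\langle r,d^\beta\rangle$ over $\beta\in\Delta_K$, subject to $\langle c_j,d^\beta\rangle=\langle c_j,d^\star\rangle$ for $j\le m$. This linear program has $m+1$ equality constraints, so it has an optimal solution with at most $m+1$ nonzero entries. That solution has $U(d^\beta)\ge U(d^\star)$. Take $q^\star=q(\beta)$.

It remains to round $q^\star$. Since $M\eta\ge m+1$,
$$\sum_k\Big\lfloor\frac{Mq^\star_k}{1-\eta}\Big\rfloor\ge M(1+\eta)-(m+1)\ge M.$$
Decrease these integers until they sum to $M$, and divide by $M$. This gives $q\in\mathcal Q$ with $(1-\eta)q\le q^\star$. Put $\alpha=(q^\star-(1-\eta)q)/\eta$. ∎

## B Proofs of the upper bounds

**Proof of Proposition 2.** Take $q,\alpha,q^\star$ from Lemma 9. Write $Q_k=Q_{q,k}$ and $Q_\alpha=\sum_k\alpha_kQ_k$. Put
$$c=(1-\delta)\eta,\qquad w_0=\frac{\delta}{c(K-1)},\qquad \kappa=\frac1{\eta K}=\max\Big\{\frac1K,\,2HB\Big\}.$$
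Then $\kappa\delta\le w_0\le4\kappa\delta\le8H\delta$. Collecting the terms of (3) that involve $e_k$ gives
$$Q_k(z)=A(z)+c\,(h(z)-w_0)\,e_k, \tag{6}$$
where $A$ does not depend on $k$.

*Step 1: occupancies with small $w$ have low utility.* Every row of $Q_\alpha$ is within $\delta$ of the corresponding row of $\theta^{q^\star}$. By Lemmas 7 and 9,
$$V(Q_\alpha)\ge V(\theta)-H\delta.$$
Let $d$ lie in $\mathcal D(Q_\alpha)$ or in some $\mathcal D(Q_k)$, and suppose $w(d)\le w_0$. Run its policy under $\bar\theta$. By Lemma 7 and (4),
$$U(d)\le V(\bar\theta)+H(\delta+w_0)\le V(\bar\theta)+9H^2\delta<V(Q_\alpha). \tag{7}$$
In particular, a maximizer $d_\star$ for $Q_\alpha$ has $t_\star:=w(d_\star)-w_0>0$.

*Step 2: for some $k$, every maximizer for $Q_k$ has $w\ge w_0$.* Suppose not. Then each $Q_k$ has a maximizer $d_k$ with $t_k:=w_0-w(d_k)>0$. Define
$$d^\circ=\frac1Z\Big(\frac{d_\star}{t_\star}+\sum_k\frac{\alpha_kd_k}{t_k}\Big),\qquad Z=\frac1{t_\star}+\sum_k\frac{\alpha_k}{t_k}.$$
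Then $w(d^\circ)-w_0=(1-\sum_k\alpha_k)/Z=0$.

By (6),
$$d_\star Q_\alpha=d_\star A+c\,t_\star\alpha,\qquad d_kQ_k=d_kA-c\,t_ke_k.$$
Average the equations (1) for $d_\star$ and the $d_k$, with the weights that define $d^\circ$. The terms containing $c$ cancel. Hence $d^\circ$ satisfies (1) with $d^\circ A$ in place of $d\theta$.

Since $w(d^\circ)=w_0$, equation (6) gives $d^\circ A=d^\circ Q_k$ for every $k$. So $d^\circ\in\mathcal D(Q_k)$ for every $k$.

By (7), $U(d_\star)>U(d_k)$ for all $k$. The point $d_\star$ has positive weight in $d^\circ$, so concavity gives $U(d^\circ)>\min_kU(d_k)$. This contradicts the optimality of the $d_k$ attaining the minimum.

*Step 3: the exploration is real.* Let $\pi$ be optimal for the probe $Q_k$ from Step 2, and put $x=w(d^\pi_\theta)$. Since $0\le h\le B$, Lemma 7 and (4) give
$$\kappa\delta\le w_0\le w(d^\pi_{Q_k})\le x+BH(\delta+x).$$
As $BH\le\kappa/2$, it follows that
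$$x\ge\frac{\kappa\delta}{2(1+BH)}.$$
This is at least $\delta/(4K)$ when $BH\le1$, and at least $\delta/2$ when $BH>1$. ∎

**Proof of Theorem 1.** If $\epsilon>\frac12$, the claimed bound exceeds $T$. So assume $\epsilon\le\frac12$. Since $\epsilon\ge1/T$, there are at most $L$ levels.

Let $\mathbb E_t$ condition on the past and on the environment's choices for episode $t$. Validity of $t$ and the gap
$$g_t=V_t(\theta_t)-V_t(\bar\theta_t)$$
are determined by this information. By Lemma 8, invalid episodes contribute at most $1$ to the expected regret.

*Step 1: decomposition.* Fix $t$. For a head $Q$, let $d^Q$ be the occupancy under $\theta_t$ of the planner's response to $Q$. Put
$$\bar d=d^{\bar\theta_t},\qquad \mathrm{err}(Q)=\sum_zd^Q(z)\,\|\theta_t(z)-\bar\theta_t(z)\|.$$
By Lemma 7, issuing $\bar\theta_t$ has regret at most $g_t+H\,\mathrm{err}(\bar\theta_t)$.

Let $Q$ be a level-$\delta$ probe with unexplained mass $h$. Applying (4) to $\bar\theta_t$ gives
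$$\|Q(z)-\theta_t(z)\|\le\delta+h(z)+\|\bar\theta_t(z)-\theta_t(z)\|.$$
Lemma 7 then gives
$$V_t(Q)-U_t(d^Q)\le H\big(\mathrm{err}(Q)+\delta+\langle h,d^Q\rangle\big).$$
Next take the planner's response to $\bar\theta_t$, and compare its occupancies under $\bar\theta_t$ and under $Q$ with $\bar d$. This gives
$$V_t(\bar\theta_t)-V_t(Q)\le H\big(2\,\mathrm{err}(\bar\theta_t)+\delta+\langle h,\bar d\rangle\big).$$

The head $\bar\theta_t$ is issued at least as often as all probes together. So the conditional expected regret of episode $t$ is at most
$$g_t+3H\,\mathbb E_t\|\theta_t(z_t)-\bar\theta_t(z_t)\|+H\sum_{(\delta,W)}p_\delta\Big(2\delta+\langle h,\bar d\rangle+\frac1N\sum_Q\langle h,d^Q\rangle\Big). \tag{8}$$
Here $(\delta,W)$ ranges over the selectable pairs, $h$ belongs to the current $W$-block, and $Q$ ranges over that pair's probes.

*Step 2: prediction error.* On valid episodes, $\|\theta_t(z_t)-\bar\theta_t(z_t)\|\le h_{\tau(t),t}(z_t)$. Apply (5) to each regime and use Cauchy–Schwarz. The second term of (8) contributes at most $3H\sqrt{(R+1)\Gamma T}$.

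*Step 3: cost of probing.* Fix $(\delta,W)$. We have $h\le\delta/2+h^2/(2\delta)$. Issuing $\bar\theta_t$ and selecting this pair are disjoint events, each of probability at least $p_\delta$. The pair's summand in (8) is therefore at most
$$3p_\delta\delta+\frac{\mathbb E_t[h(z_t)^2]}{2\delta}.$$
There are at most $2T/W$ blocks of length $W$. By (5) and $W\ge W_\delta$, the expected sum over $t$ is at most
$$3p_\delta\delta T+\frac{\Gamma T}{W\delta}\le4p_\delta\delta T=\frac{\epsilon T}L.$$
There are at most $L^2$ pairs, so the third term of (8) contributes at most $HL\epsilon T$.

*Step 4: large gaps are rare.* Let $W(t)$ be the largest block length whose block containing $t$ starts at or after $\tau(t)$. Let $a(t)$ be that block's start.

Within one regime, at most two blocks of each length arise in this way. Indeed, if $W(t)<2^{L-1}$, the block is the second half of the $2W(t)$-block containing $\tau(t)$. Only two blocks of length $2^{L-1}$ can meet $[1,T]$. By (5),
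$$\sum_th_{a(t),t}(z_t)^2\le2L(R+1)\Gamma. \tag{9}$$

Call $t$ *$\delta$-bad* if it is valid and $g_t>10H^2\delta$. Let $n_\delta$ count the $\delta$-bad episodes. In each regime, at most $4W_\delta$ episodes have $W(t)<W_\delta$.

In any other $\delta$-bad episode, the pair $(\delta,W(t))$ is selectable and Proposition 2 applies to its probes. By Jensen's inequality,
$$\mathbb E_t\big[h_{a(t),t}(z_t)^2\big]\ge\frac{p_\delta}{N}\cdot\frac{\delta^2}{16K^2}.$$
Together with (9), this gives
$$\mathbb E[n_\delta]\le(R+1)W_\delta\,(4+32K^2NL)\le\frac{132K^2NL^2\Gamma(R+1)}{\epsilon\delta}.$$

Suppose $t$ is valid and $g_t>20H^2\epsilon$. The smallest level is below $2\epsilon$, so $t$ is bad at that level. Since $g_t\le1$, it is not bad at level $\frac12$. At the largest level $\delta$ where it is bad, we therefore have $g_t\le20H^2\delta$. Hence
$$\mathbb E\sum_{t\text{ valid}}g_t\le20H^2\epsilon T+\frac{2640H^2K^2NL^3\Gamma(R+1)}{\epsilon}.$$

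*Step 5: total.* Put $X=KL\sqrt{N\Gamma(R+1)T}$, so that $\epsilon T=11X$. The invalid episodes and Step 2 contribute at most $4H^2LX$. Step 3 contributes at most $11H^2LX$, and Step 4 at most $(220+240)H^2LX$. The total is at most $475H^2LX\le C\sqrt{(R+1)T}$.

It remains to bound $N$ when $\eta<1$. Counting supports and weights gives $|\mathcal Q|\le K^{m+1}\binom{M+m}{m}$. For $m\ge1$ we have $(M+m)/m\le4/\eta$. So the binomial coefficient is at most $(4e/\eta)^m\le(22KHB)^m$. For $m=0$ it equals $1$. ∎

**Proof of Corollary 3.** The function $J$ is concave, has order $m$, and is $(10/\zeta)$-Lipschitz. So Theorem 1 applies to $U=\zeta J/10$.

Let $d\in\mathcal D(\theta_t)$. Mixing $d$ with weight $v(d)/(v(d)+\zeta)$ on the strictly feasible occupancy gives a feasible point. Hence $\langle r,d\rangle\le V^{\rm c}+2v(d)/\zeta$. It follows that $\max J=V^{\rm c}$ and
$$V^{\rm c}-J(d)\ge\big[V^{\rm c}-\langle r,d\rangle\big]_++2v(d)/\zeta.$$
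Summing over episodes proves both bounds. ∎

**Proof of Corollary 5.** Let $n_t$ count the firings up to episode $t$. At most $n_t+1$ switches have occurred by then. Phase $i$ consists of the episodes with $2^i\le n_t+1<2^{i+1}$. In that phase, run a fresh copy of ProbeCMDP with horizon $T$ and switch bound $2^{i+1}-1$.

For the analysis, continue each copy beyond its phase with the head frozen. Regret terms are nonnegative, so Theorem 1 bounds the conditional expected regret of phase $i$ by $C\sqrt{2^{i+1}T}$.

Let $F$ count the false firings. Phase $i$ occurs only if $2^i\le R+F+1$. Summing the geometric series gives at most $5C\sqrt T\,\mathbb E\sqrt{R+F+1}$. Jensen's inequality finishes the proof. ∎

## C Proofs of the lower bounds

Both parts of Theorem 4 use the same argument. A parameter $p$ is drawn at random, and it determines the head and the task. Say that an issued head *hits* $p$ if some optimal policy for it uses the action *go*. If it misses, the planner plays *stay* and the observations do not depend on $p$.

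Run the learner on the history in which every episode is *stay*. Its outputs are then independent of $p$. Suppose each fixed head hits with probability at most $1/(2T)$. Then, with probability at least $\frac12$, none of these outputs hits, and the actual run coincides with this history. A bound averaged over $p$ holds for some fixed $p$.

In both classes, all rows that depend on $p$ are equal. The $i$-th visit to such a row contributes at most $1/i$ to the sum defining $E_\Theta$. Rounding entries up to multiples of $1/(KT^2)$ gives the stated bound on $N_{[\,]}$.

**Proof of Theorem 4(a).** Let $n=m+1$ and $G=(H-1)/2$. The hypothesis on $T$ implies $H>40K$.

*The class.* The states are a start $s_0$, a sink, a junction $o$, and goods $1,\dots,n$. Only $s_0$ offers a choice, between *stay* and *go*. Outcome $0$ leads to the sink. Outcome $j\ge1$ leads to good $j$ or to $o$, each with probability $\frac12$.

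Under the true head, *stay* and the sink emit outcome $0$. All other rows emit outcome $j$ with probability $p_j$. The class consists of all $p=(1-B)\mathbf 1/n+B\alpha$ with $\alpha\in\Delta_n$. Draw $\alpha$ uniformly, and note that $1/p_j\le2n$.

*The task.* Let
$$U(d)=\frac1H\Big[\min_j\frac{d(j)}{p_j}-(G-n)\,d(s_0,\textit{go})\Big].$$
This utility is concave. It is $1$-Lipschitz because $G+n\le H$. Subtracting $d(n)/p_n$ inside the minimum shows that it has order $m$. Under the true head, *stay* has utility $0$ and *go* has utility $n/H^2$.

*Which heads hit.* Fix an arbitrary head. Let $x^a\in\mathbb R_+^n$ list the expected discounted visits to the goods after initial action $a$. Let $u$ be the same vector for a start at $o$. Each transition enters a good with probability at most $\frac12$, so $\sum_ju_j\le G$.

Let $\sigma$ be the hitting time of $o$, and let $\rho^a=\mathbb E[\gamma^\sigma]$ after action $a$. Each transition is exactly as likely to enter $o$ as to enter a good. The discounted visits to goods before $\sigma$ therefore total $\rho^a$. By the Markov property,
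$$x^a=\rho^a(u+b^a)\qquad\text{for some }b^a\in\Delta_n.$$

If *go* has probability $\nu$, the planner's objective is
$$H^2U=\min_j\frac{(1-\nu)x_j^{\rm stay}+\nu x_j^{\rm go}}{p_j}-(G-n)\nu.$$
Choose $j$ minimizing $(u_j+b_j^{\rm stay})/p_j$. It attains the minimum above at $\nu=0$. If some $\nu>0$ is optimal, comparison with $\nu=0$ gives $x_j^{\rm go}/p_j\ge G-n$. Then for every $i$,
$$\frac{u_i}{p_i}\ge\frac{u_j}{p_j}-2n\ge\frac{x_j^{\rm go}}{p_j}-4n\ge G-5n.$$

So a hit requires $p\le u/(G-5n)$ entrywise. On the hyperplane $\sum_jp_j=1$, this region is empty or is a reflected copy of $\Delta_n$ scaled by at most $5n/(G-5n)\le20K/H$. The parameter $p$ is uniform on a copy of $\Delta_n$ scaled by $B$. The hit probability is therefore at most
$$\Big(\frac{20K}{HB}\Big)^m\le\frac1{2T}.$$
The expected regret is at least $\frac12Tn/H^2\ge T/H^2$. ∎

**Proof of Theorem 4(b).** Let $\gamma=\frac12$.

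*The class.* The states are a start, a sink, and goods $1,\dots,m$. Each outcome leads deterministically to one good or to the sink. The start has actions *stay*, *safe* and *go*, and the other states have one action.

The action *go* leads to good $j$ with probability $p_j$, and otherwise to the sink. Every other row leads to the sink. The class consists of all $p\ge0$ with $\sum_jp_j\le B$. Draw $p$ uniformly, and put
$$\varepsilon=\frac B{8m}(2T)^{-1/m}.$$

*The task.* The nonzero rewards and costs are as follows.

| | $r$ | $c_j$ |
|---|---|---|
| *go* | $\varepsilon-\frac1{4m}\sum_ip_i$ | $-p_j/2$ |
| *safe* | $-1$ | $-1$ |
| good $i$ | $\frac1{2m}$ | $\mathbf 1\{i=j\}$ |

The action *safe* has margin $\frac12$ under every head in the class.

*Which heads hit.* Suppose the learner issues the head with parameter $\hat p$, and put $x=\hat p-p$. Let *go* and *safe* have probabilities $\nu$ and $\sigma$. In the issued model,
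$$\langle r,d\rangle=\frac{\nu\varepsilon}2+\frac\nu{8m}\sum_jx_j-\frac\sigma2,\qquad \langle c_j,d\rangle=\frac{\nu x_j}4-\frac\sigma2.$$
Setting $x=0$ shows that, under the true head, *go* is feasible and has value $\varepsilon/2$.

Let $x_+=\max_j[x_j]_+$. We have $v(d)\ge\nu x_+/4-\sigma/2$ and $\sum_jx_j\le2mx_+-\sum_j|x_j|$. Hence
$$J(d)\le\langle r,d\rangle-v(d)\le\nu\Big(\frac\varepsilon2-\frac1{8m}\sum_j|x_j|\Big).$$
If $\sum_j|x_j|>4m\varepsilon$, every $\nu>0$ gives $J<0$, while $\nu=0$ gives $J=-\sigma/2$. The unique optimum is then *stay*.

So a hit requires $p$ to lie in an $\ell_1$ ball of radius $4m\varepsilon$. That ball has volume $(8m\varepsilon)^m/m!$, and the parameter set has volume $B^m/m!$. The hit probability is at most $1/(2T)$.

The rewards and costs incurred under *stay* are zero, so observing them reveals nothing. The expected value regret is at least
$$\frac12\cdot T\cdot\frac\varepsilon2\ge\frac B{64m}\,T^{1-1/m}.\qquad∎$$
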